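# A short proof of the optimality conditions for the continuous final open pit problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a direct proof of the optimality conditions of Amaya, Hermosilla and Molina for the continuous *Final Open Pit* problem. The gain and effort densities are bounded and measurable, and the slope bound is continuous and bounded, with a bounded continuous derivative in depth. In the planar case, a truncation of profiles and a separation argument replace the nonsmooth maximum principle with state constraints. The proof also shows that the multipliers of profit and capacity can be chosen not both zero, which excludes a degenerate solution allowed by the original statement. In the 3D case with inactive slope constraint, the same argument gives a multiplier inclusion in a few lines. It reduces to the published equation under two further hypotheses, and examples show that neither can be dropped.

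**Keywords** Final open pit · Optimality conditions · State constraints · Nondegenerate multipliers

## 1 Introduction

The design of an open pit mine starts with the choice of the region to be excavated. This region should yield the largest possible profit, while its walls remain stable and the extraction effort stays within a budget. The classical treatment, due to Lerchs and Grossmann [10], divides the deposit into blocks. Alvarez et al. [1] instead describe the pit by a continuous depth function with a bound on its local slope, and prove that optimal profiles exist.

Amaya, Hermosilla and Molina [2] gave necessary conditions for this model. Their Theorem 1 is a multiplier rule for a planar mine in which every constraint may be active. They prove it by passing to a control problem with three states and applying the nonsmooth maximum principle with state constraints (Vinter [13, Theorem 9.3.1]). Their Theorem 2 concerns a 3D mine with inactive slope constraint, and rests on two-parameter variations and the Karush–Kuhn–Tucker theorem. The later study of Molina et al. [11] also uses the maximum principle, while Griewank and Strogies [7] obtain duality results under a convex-likeness condition.

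Our aim is to prove the planar theorem without optimal control theory. The main step is to repair a profile that is slightly too steep. We enclose it between two nearby curves that respect the slope bound, and truncate the optimal profile between those curves. The result automatically satisfies the boundary conditions and is at least as deep as the initial profile. One separation argument then produces all the multipliers.

Two points about the statements in [2] need attention.

- The conclusion of [2, Theorem 1] is satisfied at every feasible profile by a Dirac mass at an endpoint (Remark 1). That proves the printed statement in one line, but says nothing about optimality. We therefore prove a stronger statement, in which the multipliers of profit and capacity are not both zero.
- Theorem 2 of [2] is false as printed (Remark 2). Under its hypotheses we prove an inclusion in place of its equation. We recover the equation when the densities agree with their limiting vertical averages on the profile and the capacity constraint is nondegenerate.

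The ingredients have precedents. Degeneracy at an endpoint on the boundary of a state constraint is well known; see Rampazzo and Vinter [12] and Dmitruk and Osmolovskii [4]. Distance estimates for feasible trajectories are used to obtain nondegenerate or normal multipliers in [12] and by Khalil and Lopes [8]. The latter combine them with exact penalization (see Clarke [3]) and a maximum principle. The Gronwall estimate in Lemma 3 is a scalar form of Filippov's [6], the use of maxima and minima of stable profiles goes back to [1], and Lemma 2 is a case of the minimax theorem of Kneser [9] and Fan [5]. What we add is the truncation in Lemma 3, which needs no inward pointing condition, and the resulting direct derivation of the multipliers.

Section 2 contains the tools and the planar theorem. Section 3 treats the 3D problem, and Sect. 4 closes with some remarks.

## 2 The 2D open pit problem

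### 2.1 Statement of the problem

A profile $p\in\mathcal{AC}[a,b]$ is an absolutely continuous function giving the depth of the pit. The data are an initial profile $p_0$, a gain density $g$, an effort density $e$, a slope bound $\kappa$ and a budget $c_{\max}>0$. With $X=\,]a,b[$, put

$$I_h(p)=\int_X\int_{p_0(x)}^{p(x)}h(x,z)\,dz\,dx,\qquad h\in\{g,e\}.$$

The problem is

$$\begin{cases}\text{Maximize } I_g(p)\text{ over } p\in\mathcal{AC}[a,b]\text{ subject to}\\ \quad p(a)=p_0(a),\quad p(b)=p_0(b),\quad p\ge p_0\text{ on }[a,b],\\ \quad |p'(x)|\le\kappa(x,p(x))\text{ for a.e. }x\in[a,b],\\ \quad I_e(p)\le c_{\max}.\end{cases}\tag{P$_{2D}$}$$

We call a profile *stable* if it satisfies all the constraints except possibly the last one.

### 2.2 Standing assumptions

We take $p_0$ continuously differentiable, and $g,e$ bounded and measurable with $e\ge0$. The function $\kappa:[a,b]\times\mathbb R\to[0,\infty)$ is continuous and bounded. It is continuously differentiable in the depth $z$, with $|\partial_z\kappa|\le\ell$. These conditions follow from those of [2, Sect. 2.2].

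Fix an optimal profile $\bar p$, and let $s=c_{\max}-I_e(\bar p)\ge0$ be the unused capacity. The gain along $\bar p$ is described by the interval

$$G(x)=\left[\liminf_{t\to0}\frac1t\int_{\bar p(x)}^{\bar p(x)+t}g(x,z)\,dz,\ \ \limsup_{t\to0}\frac1t\int_{\bar p(x)}^{\bar p(x)+t}g(x,z)\,dz\right],$$

where $t$ takes both signs. Define $E(x)$ in the same way from $e$. The endpoints of these intervals are bounded, and they are measurable because $t$ may be restricted to the rationals.

In [2, Sect. 2], $e$ is continuous and $g$ is piecewise continuous, with one-sided limits in $z$. In that case

$$G(x)=\operatorname{co}\{g(x,\bar p(x)^-),\,g(x,\bar p(x)^+)\},\qquad E(x)=\{e(x,\bar p(x))\},\tag{1}$$

which are the quantities appearing in [2, Theorem 1].

### 2.3 Basic tools

The first two lemmas do not depend on the dimension of $X$. Let $M=|X|\max\{\sup|g|,\sup e\}$, so that $I_g$ and $I_e$ are $M$-Lipschitz for the uniform norm. Set

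$$K=\{(\eta,f)\in[0,1]\times L^2(X)\ :\ f(x)\in\eta G(x)-(1-\eta)E(x)\text{ a.e.}\}.$$

The inclusion amounts to two inequalities that are affine in $(\eta,f)$. Thus $K$ is convex, closed and bounded.

**Lemma 1** *Let $v$ be bounded and measurable, and let $\delta\ge0$. Suppose there are stable profiles $p_t$ with $\|p_t-\bar p-tv\|_\infty\le t\delta+o(t)$ as $t\downarrow0$. Then some $(\eta,f)\in K$ satisfies*

$$\int_X fv\,dx+(1-\eta)s\le M\delta.$$

*Proof* Let $(\gamma,\varepsilon)=(\min G,\max E)$ where $v\ge0$, and $(\gamma,\varepsilon)=(\max G,\min E)$ elsewhere. Fatou's lemma, applied to the bounded difference quotients along $\bar p+tv$, and the Lipschitz bound give

$$I_g(p_t)\ge I_g(\bar p)+t\Big(\int\gamma v-M\delta\Big)-o(t),\qquad I_e(p_t)\le I_e(\bar p)+t\Big(\int\varepsilon v+M\delta\Big)+o(t).$$

Both $(1,\gamma)$ and $(0,-\varepsilon)$ lie in $K$. If neither satisfies the claim, then $\int\gamma v>M\delta$ and $\int\varepsilon v+M\delta<s$. For small $t$ we then have $I_g(p_t)>I_g(\bar p)$ and $I_e(p_t)<I_e(\bar p)+ts\le c_{\max}$. This contradicts optimality. □

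**Lemma 2** *Let $V$ be a nonempty convex set, and let $Y$ be a closed, bounded, convex subset of a Hilbert space. Let $\Phi:V\times Y\to\mathbb R$ be affine in each variable and weakly continuous in the second. If for each $v\in V$ there is $y\in Y$ with $\Phi(v,y)\ge0$, then a single $y$ works for all $v$.*

*Proof* Since $Y$ is weakly compact, it suffices to treat finitely many $v_1,\dots,v_n$. If no $y$ works for all of them, the compact convex set $\{(\Phi(v_i,y))_{i}:y\in Y\}$ misses $\mathbb R^n_+$. Strict separation gives weights $\theta_i\ge0$ with sum $1$ such that $\sum\theta_i\Phi(v_i,y)<0$ for every $y$. This contradicts the hypothesis at $v=\sum\theta_iv_i$. □

The third lemma is the repair step.

**Lemma 3** *Let $q\in\mathcal{AC}[a,b]$ satisfy $q\ge p_0$, with equality at $a$ and $b$. Then there is a stable profile $p$ with*

$$\|p-q\|_\infty\le C\int_a^b\big(|q'|-\kappa(x,q)\big)_+\,dx,\qquad C=3e^{2\ell(b-a)}.$$

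*Proof* Write $\rho$ for the integrand and $d$ for the integral, and put $\Lambda=\exp(\ell(b-a))$. If $d=0$, take $p=q$.

Otherwise, let $F(x,z)$ be the point of $[-\kappa(x,z),\kappa(x,z)]$ nearest to $q'(x)$. This function is bounded, measurable in $x$ and $\ell$-Lipschitz in $z$. Hence $r'=F(x,r)$ has a solution on $[a,b]$ for every initial value, and each solution respects the slope bound. Since $|F(x,q)-q'|=\rho$, we have $|(r-q)'|\le\ell|r-q|+\rho$. Gronwall's inequality, applied forward or backward, gives

$$|r(x)-q(x)|\le\Lambda\big(|r(y)-q(y)|+d\big),\qquad x,y\in[a,b].\tag{2}$$

Let $r_\pm$ be the solutions with $r_\pm(a)=q(a)\pm2\Lambda d$. Neither meets $q$, since (2) with $x=a$ would then give $2\Lambda d\le\Lambda d$. So $r_-<q<r_+$, and (2) with $y=a$ gives $\|r_\pm-q\|_\infty\le Cd$. Define

$$p=\max\{r_-,\min\{\bar p,r_+\}\}.$$

Then $p\in\mathcal{AC}[a,b]$ and $\|p-q\|_\infty\le Cd$. Almost everywhere, $(p,p')$ equals one of $(r_-,r_-')$, $(\bar p,\bar p')$, $(r_+,r_+')$, so $p$ respects the slope bound.

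Finally, $p(x)$ is the projection of $\bar p(x)$ onto an interval containing $q(x)$, so it lies between $\bar p(x)$ and $q(x)$. Therefore $p\ge p_0$, with equality at $a$ and $b$. □

### 2.4 Optimality conditions for the 2D open pit problem

**Theorem 1** *Under the assumptions of Sect. 2.2, let $\bar p$ be optimal for* (P$_{2D}$). *Then there are $\zeta\in\mathcal{AC}[a,b]$, $\eta\in\{0,1\}$, $\bar\lambda\le0$ and a finite nonnegative Radon measure $\mu$ on $[a,b]$ with*

$$(\eta,\bar\lambda)\ne(0,0),\qquad\mu(\{a,b\})=0,\qquad\operatorname{supp}\mu\subseteq\{\bar p=p_0\},$$

*such that, for $\xi(x)=\zeta(x)-\mu([a,x[)$,*

$$-\zeta'(x)\in\eta G(x)+\bar\lambda E(x)+|\xi(x)|\,\partial_z\kappa(x,\bar p(x))\quad\text{a.e.},\tag{3}$$

$$\bar\lambda\big(I_e(\bar p)-c_{\max}\big)=0,\qquad\xi(x)\big(|\bar p'(x)|-\kappa(x,\bar p(x))\big)=0\quad\text{a.e.}\tag{4}$$

*Remark 1* By (1), this contains [2, Theorem 1], which asks only that one of $\zeta,\eta,\bar\lambda,\mu$ be nonzero and allows mass at the endpoints. That weaker conclusion holds at every feasible profile with $\zeta=0$, $\eta=\bar\lambda=0$ and $\mu$ the Dirac mass at $b$. Indeed, $\bar p(b)=p_0(b)$ and $\mu([a,x[)=0$ for all $x\in[a,b]$.

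*Proof of Theorem 1* Write $k(x)=\kappa(x,\bar p(x))$ and $k_z(x)=\partial_z\kappa(x,\bar p(x))$. Let $V$ be the convex set of Lipschitz functions $v$ with $v(a)=v(b)=0$ and $\bar p+v\ge p_0$.

1. *Linearization.* Fix $v\in V$ and put $w=|\bar p'+v'|-k-k_zv$. For $0<t\le1$, the profile $q_t=\bar p+tv$ satisfies the hypotheses of Lemma 3. Moreover,

   $$|q_t'|\le(1-t)k+t|\bar p'+v'|,\qquad\kappa(x,q_t)=k+tk_zv+o(t),$$

   where the remainder is $o(t)$ in $L^1$ by dominated convergence. Hence $\int(|q_t'|-\kappa(x,q_t))_+\le t\int w_++o(t)$. By Lemma 3 we may apply Lemma 1 with $\delta=C\int w_+$. So some $(\eta,f)\in K$ satisfies

   $$\int fv+(1-\eta)s\le MC\int w_+.\tag{5}$$

2. *Separation.* Let $Y=K\times\{(\xi,m)\in L^2\times L^2:|\xi|\le m\le MC\text{ a.e.}\}$, and define

   $$\Phi(v;\eta,f,\xi,m)=\int_a^b\big[\xi(\bar p'+v')-m(k+k_zv)-fv\big]dx-(1-\eta)s.$$

   With $m=MC\,\mathbf 1_{\{w>0\}}$ and $\xi=m\operatorname{sign}(\bar p'+v')$, inequality (5) reads $\Phi\ge0$. By Lemma 2, a single $(\eta,f,\xi,m)\in Y$ gives $\Phi\ge0$ for all $v\in V$. Fix it, and put $\bar\lambda=\eta-1$. Then $\bar\lambda\le0$, $(\eta,\bar\lambda)\neq(0,0)$ and $f\in\eta G+\bar\lambda E$ a.e.

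3. *Complementarity.* The choice $v=0$ gives $\int(mk-\xi\bar p')+(1-\eta)s\le0$. On the other hand, $(1-\eta)s\ge0$ and

   $$\xi\bar p'\le|\xi||\bar p'|\le|\xi|k\le mk\quad\text{a.e.}$$

   So $\bar\lambda s=0$ and equality holds a.e. throughout this chain, which proves (4). Where $k>0$ we get $m=|\xi|$. Where $k=0$, the point $\bar p(x)$ minimizes $\kappa(x,\cdot)$, so $k_z=0$. In both cases $mk_z=|\xi|k_z$.

4. *The adjoint inclusion.* Let $H(x)=\int_a^x(f+|\xi|k_z)$. By step 3 and an integration by parts, $\Phi\ge0$ becomes

   $$\int_a^b(\xi+H)v'\,dx\ge0,\qquad v\in V.$$

   The set $V$ contains all nonnegative test functions on $]a,b[$, so the distribution $\mu=-(\xi+H)'$ is a nonnegative measure. It is finite because $\xi+H$ is bounded. The set $V$ also contains small multiples, of either sign, of each test function supported in $\{\bar p>p_0\}$. So $\mu$ vanishes on that open set.

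   Extend $\mu$ by $\mu(\{a,b\})=0$. For some constant $c$ we have $\xi(x)+H(x)=c-\mu([a,x[)$ a.e. Then $\zeta=c-H$ satisfies $\xi(x)=\zeta(x)-\mu([a,x[)$ a.e., and (3) holds.

Finally, if $\eta>0$, divide $\zeta,\eta,\bar\lambda,\mu$ by $\eta$. This preserves all the conditions and gives $\eta\in\{0,1\}$. □

The vanishing of the gain along the unconstrained part of the pit now follows.

**Corollary 1** *In Theorem 1, let $J\subseteq\,]a,b[$ be a nonempty open interval on which $\bar p>p_0$ and $|\bar p'|<\kappa(x,\bar p)$ a.e. Then $0\in\eta G+\bar\lambda E$ a.e. on $J$. Moreover:*

1. *If $I_e(\bar p)<c_{\max}$, then $0\in G(x)$ a.e. on $J$. When $g$ is continuous in depth, this means $g(x,\bar p(x))=0$ a.e. on $J$.*
2. *If $\min E>0$ on a subset of $J$ of positive measure, then $\eta=1$.*

*Proof* We have $\mu(J)=0$, and $\xi=0$ a.e. on $J$ by (4). So $\zeta$ is constant on $J$, and (3) gives the inclusion. If $s>0$, then $\bar\lambda=0$ and hence $\eta=1$. If $\eta=0$, then $\bar\lambda<0$ and hence $0\in E$ a.e. on $J$. □

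## 3 The 3D open pit problem

### 3.1 Statement of the problem

Now $X=\Omega$ is a bounded open domain of $\mathbb R^2$, and $x$ denotes both horizontal coordinates. The slope of a Lipschitz profile is

$$L_p(x)=\limsup_{y,y'\to x,\ y\ne y'}\frac{|p(y)-p(y')|}{|y-y'|}.$$

The problem is

$$\begin{cases}\text{Maximize } I_g(p)\text{ over }p\in\operatorname{Lip}(\overline\Omega)\text{ subject to}\\ \quad p=p_0\text{ on }\partial\Omega,\quad p\ge p_0\text{ in }\Omega,\\ \quad L_p(x)\le\kappa(x,p(x))\text{ for all }x\in\Omega,\\ \quad I_e(p)\le c_{\max}.\end{cases}\tag{P$_{3D}$}$$

### 3.2 Standing assumptions

We keep the assumptions of Sect. 2.2 with $\Omega$ in place of the interval. These are the assumptions of [2, Sect. 3.2]. Stable profiles and the objects $s,G,E,M,K$ are defined as before, and Lemma 1 holds with the same proof.

### 3.3 Optimality conditions

**Theorem 2** *Under the assumptions of Sect. 3.2, let $\bar p\neq p_0$ be optimal for* (P$_{3D}$), *and put $\Omega_0=\{x\in\Omega:\bar p(x)>p_0(x)\}$. Assume that*

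$$\sup_{x\in\Omega_0}\{L_{\bar p}(x)-\kappa(x,\bar p(x))\}<0.\tag{6}$$

*Then there are $\eta\in\{0,1\}$ and $\bar\lambda\le0$, not both zero, such that*

$$\bar\lambda\big(I_e(\bar p)-c_{\max}\big)=0,\qquad 0\in\eta G(x)+\bar\lambda E(x)\quad\text{a.e. in }\Omega_0.\tag{7}$$

*Suppose in addition that:*

- (A) *$G(x)=\{g(x,\bar p(x))\}$ and $E(x)=\{e(x,\bar p(x))\}$ a.e. in $\Omega_0$, as is the case when $g$ and $e$ are continuous in depth;*
- (B) *either $I_e(\bar p)<c_{\max}$, or $e(x,\bar p(x))>0$ on a subset of $\Omega_0$ of positive measure.*

*Then*

$$g(x,\bar p(x))+\bar\lambda e(x,\bar p(x))=0\quad\text{a.e. in }\Omega_0,\tag{8}$$

*and $\bar\lambda$ has the following properties:*

1. *$\bar\lambda=0$ if $I_e(\bar p)<c_{\max}$.*
2. *$\bar\lambda=-\int g(x,\bar p)\psi\,dx$ for every $\psi\in\mathcal C_0^\infty(\Omega_0)$ with $\int e(x,\bar p)\psi\,dx=1$.*

*Proof* Let $v\in V=\mathcal C_0^\infty(\Omega_0)$. On $\operatorname{supp}v$, both $\bar p-p_0$ and $\kappa(x,\bar p)-L_{\bar p}$ have positive lower bounds. Adding $tv$ to $\bar p$ changes these quantities by $O(t)$ uniformly, so $\bar p+tv$ is stable for small $t$.

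Lemma 1 with $\delta=0$, followed by Lemma 2, gives one pair $(\eta,f)\in K$ such that

$$\int fv\,dx+(1-\eta)s\le0\qquad\text{for all }v\in V.$$

Taking $v=0$ shows that $(1-\eta)s=0$. Taking $\pm v$ then shows that $f=0$ a.e. in $\Omega_0$. Put $\bar\lambda=\eta-1$, and divide both multipliers by $\eta$ if $\eta>0$. This proves (7).

Under (A), $\eta=0$ would force $s=0$ and $e(x,\bar p)=0$ a.e. in $\Omega_0$, which (B) excludes. Hence $\eta=1$, and (7) gives (8) and property 1. Integrating (8) against $\psi$ gives property 2. □

*Remark 2* Theorem 2 of [2] asserts (8) and properties 1 and 2 without (A) or (B). It also allows $\psi\in\mathcal C_0^\infty(\Omega)$, although its proof takes $\psi\in\mathcal C_0^\infty(\Omega_0)$. The following examples show that none of our three restrictions can simply be removed.

Let $\Omega=\{|x|<2\}$, $\kappa\equiv3$, $u(x)=2(1-|x|)$ and $\bar p=u_+$. Choose a smooth $p_0$ with $0\le p_0\le1$, $p_0(0)=1$ and $p_0=0$ for $|x|\ge1/10$. Then $\bar p$ is stable, $\Omega_0$ is the unit disc, (6) holds, and $\int(\bar p-p_0)\le2\pi/3<3$.

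1. *Without* (A). Take $e\equiv1$ and $c_{\max}=3$. Let $g=1$ for $z\le u(x)$ and $g=-1$ otherwise. At every $x$, the depth $\bar p(x)$ maximizes the inner integral of $I_g$ over $[p_0(x),\infty)$, so $\bar p$ is optimal. Property 1 requires $\bar\lambda=0$. But $g(x,\bar p)=1$ on $\Omega_0$, so (8) fails.

2. *Without* (B). Take $g\equiv1$ and

   $$e(x,z)=\min\{1,\ (1-3|x|-z)_++(z-\bar p(x))_+\},\qquad c_{\max}=I_e(\bar p)>0.$$

   A stable profile $p$ is $3$-Lipschitz and has $p(0)\ge1$, so $p\ge p_1:=\max\{p_0,1-3|x|\}$. The effort vanishes for $p_1\le z\le\bar p$ and is positive for $z>\bar p$. The capacity constraint therefore forces $p\le\bar p$, and $\bar p$ is optimal. Along $\bar p$ we have $g=1$ and $e=0$, so (8) fails for every $\bar\lambda$.

3. *With $\psi$ supported outside $\Omega_0$.* Take $e\equiv1$, $c_{\max}=3$ and $g(x,z)=\arctan(u(x)-z)$. As in the first example, $\bar p$ is optimal and $\bar\lambda=0$. However, any test function $\psi\ge0$ of integral $1$ supported in $\{1<|x|<2\}$ gives $-\int g(x,\bar p)\psi\,dx>0$.

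## 4 Future work and final remarks

The proof of Theorem 1 uses a scalar differential equation with Lipschitz right-hand side, Gronwall's inequality, weak compactness in a Hilbert space, separation in $\mathbb R^n$ and basic measure theory. It needs no maximum principle, variational principle or subdifferential calculus. The sign and piecewise continuity of $g$ and the continuity of $e$, assumed in [2, Sect. 2], are not needed either.

Optimality enters only through Lemma 1, where the competitors converge uniformly to $\bar p$. Both theorems therefore hold for profiles that are only locally optimal in the uniform norm.

We have not treated the 3D problem with active slope constraint, which is left open in [2]. Lemmas 1 and 2 apply there unchanged. The one-dimensional parts of the argument are Lemma 3 and the last step in the proof of Theorem 1, and both would have to be replaced.
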